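# Bandwidth Sharing under Exact Percentile Constraints: The Trade-off Between Video QoE and Coordination

Claude

*Autonomous unpublished manuscript*

***Abstract*—Operators that pool spectrum for real-time video must decide how often to coordinate. George and Joseph proposed a policy that coordinates at a constant rate. Under strict feasibility, their theorem places it within $O(1/V)$ of the best static sharing for a tightened convex substitute of the percentile quality constraint. We treat the percentile constraint itself, for i.i.d. traffic of unknown law with finitely many channel states. Our benchmark covers all policies that fix the sharing before seeing a period's traffic. On every feasible instance, our policy is exactly optimal in the long run while its coordination rate tends to zero. We also bound the loss over $K$ periods, defined as the larger of regret and constraint violation. Suppose that the quality functions are smooth and strongly concave and that all states have positive probability. If the Lagrange multiplier is unique, as it generically is, then $m$ meetings over a known horizon give loss $O(K^{1/\nu(m)}\log K)$, for an explicit $\nu(m)=m-\log_2m+O(1)$. A four-client network shows that this exponent is optimal for every $m$, even with event-triggered meetings. Logarithmic loss is reached with $O(\log K)$ meetings if the horizon is known and $O(K/\log^2K)$ otherwise. If the multiplier is not unique, the optimal loss is $\Theta(\sqrt K)$. Constants depend on the instance, and we make no polynomial-time claim.**

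***Index Terms*—Quality of Experience, Bandwidth sharing, Real-time traffic, Percentile constraints, Coordination, Regret**

## I. Introduction

A video packet is useful only if enough radio resource reaches it before its deadline. Operators whose loads peak in different regions can therefore gain by lending each other timeslots. Revising such an agreement requires an exchange of information, which we call a *meeting*. Meetings are much more costly than local scheduling decisions.

George and Joseph [1] studied the maximization of Quality of Experience (QoE) when 95% of each client's packets must reach a quality $Q_{min}$. Their policy, ABS, meets every $H$ periods. Their Theorem 1 replaces the percentile requirement by a conservative convex constraint and assumes that a static sharing satisfies a tightened version of it. It concludes that ABS is feasible and asymptotically within $O(1/V)$ of the best such static policy, where $V$ is a control parameter.

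We remove the convex substitute, the tightening, the strict feasibility assumption and the $O(1/V)$ gap. We then determine how quickly the optimum can be approached with a given number of meetings. The one restriction that we add to the model of [1] is that channel capacities take finitely many values, as a bounded number of bits per timeslot does.

### A. Main Contributions

1. We give a policy that is almost surely feasible and exactly optimal on every feasible instance, with a vanishing meeting rate. Under two generic conditions, stability and nondegeneracy, its loss is $O(\log K)$ at all times $K$ (see Theorem 1).
2. Under the same conditions and with a known horizon, $m$ meetings give loss $O(K^{1/\nu(m)}\log K)$. For example, three meetings give exponent $1/3$. With $2\log_2K$ meetings, the regret is $O(\log K)$ and the violation is $O(1)$ (see Theorem 2).
3. We prove matching lower bounds on an open set of instances of one network. They cover the exponent for every $m$, the logarithmic loss, and the number of meetings needed when the horizon is unknown (see Theorem 3(b)).
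4. We show that nondegeneracy is necessary. On every degenerate instance with full support, the optimal loss is $\Theta(\sqrt K)$ (see Theorems 2(a) and 3(a)).

### B. Organization of the paper

Section II reviews earlier work and Section III gives the model. Section IV introduces the benchmark. The policy and its guarantees appear in Section V and the lower bounds in Section VI. Section VII concludes, and the proofs are in the appendices.

## II. Related Work

### A. Bandwidth sharing for real-time traffic

The frame-based deadline model comes from Hou, Borkar and Kumar [2]. Sharing that is revised in every period is studied in [3], and semi-static sharing in [1]. We take the model from [1] but use none of its results in our proofs.

### B. Online optimization with long-term constraints

Jiang [4] obtains $O(\sqrt K)$ regret for convex two-stage problems by revising the first-stage decision in every period. For convex problems with stochastic constraints, [5] gives $O(\sqrt K)$ regret and violation under Slater's condition. Yu, Lee and Lee [6] remove that condition, with violation $O(\sqrt K\log K)$, and obtain $O(\log K)$ regret for strongly convex losses. Two-timescale provisioning with switching costs is treated in [7].

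The bounds in [5], [6] allow adversarial losses, which ours do not. In the i.i.d. setting we handle a nonconvex constraint, and generically bring both regret and violation below $\sqrt K$ with three updates.

### C. Infrequent decision making

In revenue management with known demand, [8] obtains loss $O(K^{2^{-M}})$ from $M$ linear programs under nondegeneracy. The role of degeneracy is analyzed in [9]. With unknown demand, [10] obtains $O(\log^2K)$ loss from $O(\log K)$ re-solves, and [11] obtains $O(\log K)$ under a growth condition.

The closest work is that of Li, Wang and Zhang [12]. They re-solve a finite-type linear program near both ends of the horizon and obtain regret $O(K^{(1/2+\epsilon)^{M-1}})$. Their controller reacts to every arrival between re-solves. Here the sharing is a continuous decision that cannot react between meetings, and Theorem 3 rules out such a rate for large $M$.

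We borrow four ideas: spreading an accumulated error over the remaining time [13], geometric learning phases [14], closing phases that shrink doubly exponentially [8], [9], [12], and almost-everywhere lower bounds from universal coding [15], [16]. To our knowledge, the exponent $\nu(m)$ and its lower bound are new.

## III. System Model

A set $\mathcal O$ of operators serves a set $\mathcal R$ of regions. An operator–region pair is a *cell*, and each of the $N$ clients belongs to one cell. A period consists of $T$ divisible timeslots.

**Packet arrivals and wireless channel:** In period $k$, client $n$ is either idle ($A_n=0$) or has one packet ($A_n=1$) and a channel capacity $c_n$ from a known finite set. These states are independent across clients and i.i.d. over periods. We write $X(k)$ for the joint state.

The unknown vector $\theta$ lists the probabilities of all non-idle client states. It ranges over a product of simplices $\Theta$. The arrival rates $\rho_n=\mathbb E A_n$ are assumed positive. We say that $\theta$ has *full support* if it is interior to $\Theta$.

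**Quality of Experience:** A packet that receives $\tau$ timeslots has quality $Q_n(\tau,c_n)$, a known continuous function of $\tau\in[0,T|\mathcal O|]$. Let $q_k=\sum_nA_nQ_n$ be the total quality in period $k$. Some statements use the following condition, which the logarithmic model of [1] satisfies.

> **(SC)** Each $Q_n(\cdot,c)$ is constant, or is twice continuously differentiable with negative second derivative.

**Quality percentile guarantee:** Client $n$ tolerates a fraction $\delta_n\in(0,1)$ of packets below $Q_{min}$. In [1], $\delta_n=0.05$. The client's excess after $K$ periods is
$$G_n(K)=\sum_{k\le K}g_{k,n},\qquad g_{k,n}=A_n(k)\big(\mathbb 1\{Q_n(k)<Q_{min}\}-\delta_n\big).$$
An *instance* of the network is a pair $(\theta,\delta)$.

### A. Bandwidth Sharing Model

Operator $j$ gives $S_r^{j\to i}$ timeslots to operator $i$ in region $r$. In every period the sharing vector must lie in the polytope $\Omega$ defined by
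$$S_r^{j\to i}\ge0,\qquad \sum_iS_r^{j\to i}\le T,\qquad \Big|\sum_rS_r^{j\to i}-\sum_rS_r^{i\to j}\Big|\le\zeta^{(i,j)}.\tag{1}$$
The allocations in cell $(i,r)$ are nonnegative, vanish for idle clients, and satisfy
$$\sum_{n\in(i,r)}\tau_n\le\sum_jS_r^{j\to i}.\tag{2}$$

Operators start with a timetable of future sharing vectors. A meeting, held after a period, may replace the timetable using everything observed so far. The decision to meet may also depend on all past observations. Allocations may additionally depend on $X(k)$. Every such policy, possibly randomized, is called *admissible*. ABS is admissible, as is every causal policy with static sharing.

## IV. Optimizing Quality of Experience (QoE)

### A. Optimal Plan

A *rule* $y=(S,\tau,e)$ consists of a vector $S\in\Omega$ and, for each state of each cell, an allocation satisfying (2) and flags $e_n\in\{0,A_n\}$. Every packet with $e_n=0$ must reach $Q_{min}$. The table $e$ is the rule's *pattern*. There are finitely many patterns, and the rules with a given pattern form a compact set. We discard patterns for which this set is empty.

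Let $f(y,x)$ be the total quality under rule $y$ in state $x$, and let $g_n(y,x)=e_n-\delta_nA_n$. Their expectations $f(y,\theta)$ and $g(y,\theta)$ are polynomials in $\theta$ with uniformly bounded coefficients. The latter depends only on the pattern, so we also write it as $g_e(\theta)$. Let $F_e(\theta)$ be the maximum of $f(y,\theta)$ over rules with pattern $e$.

A *plan* $\mu$ is a finitely supported distribution on rules, and $f$ and $g$ extend to plans by averaging. Our benchmark is
$$W^*=\max\{f(\mu,\theta):g(\mu,\theta)\le0\}.\tag{3}$$
The instance is *feasible* if (3) is. Problem (3) is a finite linear program in the pattern weights, with dual function
$$\Phi(\theta,\lambda)=\max_e\Phi_e(\theta,\lambda),\qquad \Phi_e(\theta,\lambda)=F_e(\theta)-\lambda\cdot g_e(\theta).$$
On a feasible instance, $W^*=\min_{\lambda\ge0}\Phi(\theta,\lambda)$. The minimizers are the *multipliers*.

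Let $\mathcal F_k$ be generated by the policy's randomness and the states up to period $k$. Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *For every admissible policy and every $\lambda\ge0$, we have $\mathbb E[q_k-\lambda\cdot g_k\mid\mathcal F_{k-1}]\le\Phi(\theta,\lambda)$. Hence, if an admissible policy has $\mathbb EG(K)\le0$, the instance is feasible and the policy's expected total quality is at most $KW^*$.*

The convex constraint of [1] implies the percentile constraint, because $\mathbb 1\{q<Q_{min}\}\le(Q_{min}-q+\alpha)_+/\alpha$ for $\alpha>0$. The hypothesis of [1, Theorem 1] therefore implies feasibility, and its benchmark is at most $W^*$. In the network of Appendix D, $W^*$ is strictly larger than the value of every feasible static sharing.

We measure performance by
$$\mathrm{Reg}(K)=KW^*-\mathbb E\sum_{k\le K}q_k,\qquad \mathrm{Vio}(K)=\sum_n\mathbb E\,(G_n(K))_+,$$
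and by $\mathrm{Loss}(K)=\max\{\mathrm{Reg}(K),\mathrm{Vio}(K)\}$.

### B. Stable and Nondegenerate Instances

A feasible instance is *nondegenerate* if its multiplier is unique, and *degenerate* otherwise.

An instance is *stable* if there is a constant $C$ with the following property. Whenever $\theta'\in\Theta$ and a rule $y$ of pattern $e$ satisfy $f(y,\theta')=F_e(\theta')$,
$$F_e(\theta)-f(y,\theta)\le C|\theta'-\theta|^2.\tag{4}$$
Stability does not depend on $\delta$.

**Lemma 2.**

*(a) Under (SC), every $\theta$ with full support is stable. Without (SC), almost every $\theta$ is stable.*

*(b) For each $\theta$, the vectors $\delta$ that give a degenerate instance lie in finitely many hyperplanes.*

*(c) Suppose each client has an outage state, in which its quality is a constant below $Q_{min}$. Fix any $\delta$ and the probabilities of the other non-idle states. Then the vectors of outage probabilities that give a degenerate instance lie in finitely many hyperplanes.*

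Part (c) shows that, when outages can occur, nondegeneracy is generic at the fixed target of 95% as well.

## V. Our Proposed Policy: PBS

*Planned Bandwidth-sharing and Scheduling* (PBS) meets after periods $t_1<t_2<\cdots$. Put $t_0=0$. Hyperperiod $j$ consists of the periods in $(t_j,t_{j+1}]$ and has length $H_j=t_{j+1}-t_j$.

**PBS's bandwidth-sharing:** At a meeting, the operators solve a penalized empirical version of (3). A signed ledger $P(k)\in\mathbb R^N$ records deviations from earlier plans. The new plan aims to clear the ledger over a look-ahead of $L_j$ periods.

**PBS's scheduling:** Between meetings, each cell applies the agreed rules to its own state and updates its own entries of the ledger.

---
**Algorithm 1: PBS**

**Input:** meeting times $t_j$ and look-aheads $L_j$.

STEP 0: Set $P(0)=0$ and choose any $\hat\theta_0\in\Theta$.

For each hyperperiod $j=0,1,\dots$:

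- STEP 1: For $j\ge1$, let $\hat\theta_j$ be the empirical state frequencies up to period $t_j$. Set $u_j=-P(t_j)/L_j$ and $\Lambda_j=(1+t_j)^{1/4}$.
- STEP 2: Choose a plan $\mu_j$ that maximizes
$$f(\mu,\hat\theta_j)-\Lambda_j\big\|(g(\mu,\hat\theta_j)-u_j)_+\big\|_1,\tag{5}$$
and set $\sigma_j=u_j-g(\mu_j,\hat\theta_j)$.
- STEP 3: Draw independent rules $y_k\sim\mu_j$ for $t_j<k\le t_{j+1}$. Their sharing vectors form the timetable.
- STEP 4: In period $k$, apply $y_k$ and set $P(k)=P(k-1)+g(y_k,X(k))+\sigma_j$.

---

### A. Optimality of PBS policy

PBS satisfies (1) and (2) in every period. The constants below may depend on the network, the instance and $m$, but PBS does not need to know them. Our first theorem strengthens [1, Theorem 1] and is proved in Appendix B.

**Theorem 1 (unknown horizon).** *Let $\psi$ be nondecreasing with $\ln^2(2+t)\le\psi(t)\le1+t$. Run PBS with $H_j=L_j=\lceil\psi(t_j)\rceil$.*

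*(a) On every feasible instance, almost surely,*
$$\liminf_{K\to\infty}\frac1K\sum_{k\le K}q_k\ge W^*\qquad\text{and}\qquad\limsup_{K\to\infty}\frac{G_n(K)}K\le0\ \text{ for all }n.$$

*(b) On every stable nondegenerate instance, $\mathrm{Loss}(K)=O(\log K+\sqrt{\psi(K)})$.*

The choice $\psi(t)=\ln^2(2+t)$ gives logarithmic loss with $O(K/\log^2K)$ meetings.

Theorem 1 also holds if the sharing may change only every $H$ periods, as in ABS. Round $H_j=L_j$ up to a multiple of $H$, and keep each drawn rule for $H$ periods. The proof is the same, with Hoeffding's inequality and the strong law applied to blocks of $H$ periods.

Far fewer meetings are needed when $K$ is known. For $m\ge1$, let $b$ be the largest integer with $2^b+b\le m+1$, and set
$$a=m-b,\qquad \nu(m)=\min\{a+1,\ 2^{b+1}-\tfrac12\}.\tag{6}$$
Then $\nu(m)=m-\log_2m+O(1)$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
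| $1/\nu(m)$ | 2/3 | 1/2 | 1/3 | 2/7 | 1/4 | 1/5 | 1/6 | 1/7 | 2/15 | 1/8 |

**Theorem 2 (known horizon).** *Run PBS for $K$ periods with $L_j=K-t_j$.*

*(a) Meet at $2^i$ and $K-2^i$ for all integers $i\ge0$ with $2^i<K/2$, which makes at most $2\log_2K$ meetings. On every feasible instance, $\mathrm{Loss}(K)=O(\sqrt K)$. On every stable nondegenerate instance, $\mathrm{Reg}(K)\le O(\log K)$ and $\mathrm{Vio}(K)=O(1)$.*

*(b) For each fixed $m\ge1$ and all large $K$, there are $m$ meeting times, depending only on $m$ and $K$, such that on every stable nondegenerate instance*
$$\mathrm{Loss}(K)=O\big(K^{1/\nu(m)}\log K\big).$$
*The factor $\log K$ can be dropped if $a\le2^{b+1}-3$.*

The proof is in Appendix C. The first $a$ meetings are spaced geometrically and serve to learn $\theta$. The last $b$ meetings clear the ledger. A percentile constraint has only finitely many patterns, so a small correction can be made by reweighting rules that are already optimal. Each closing meeting therefore reduces the ledger to roughly its square root, and about $\log_2m$ of them suffice.

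## VI. Performance Limits

The next theorem applies to all admissible policies, including those with event-triggered meetings and centralized scheduling. It is proved in Appendix D.

**Theorem 3.**

*(a) On every degenerate instance with full support, every admissible policy has $\mathrm{Loss}(K)=\Omega(\sqrt K)$, even if it knows $\theta$ and meets after every period.*

*(b) There is a network with two operators, two regions and four clients that satisfies (SC) and has the following property. For $\delta_n=0.05$, there is a nonempty open set $\mathcal B\subset\Theta$ of stable nondegenerate instances on which (i)–(iii) hold. Policies may depend on $K$ but not on $\theta$.*

*(i) If the policies hold at most a fixed number $m\ge1$ of meetings, then $\limsup_K\mathrm{Loss}(K)/K^{1/\nu(m)}>0$ for almost every $\theta\in\mathcal B$.*

*(ii) With any number of meetings, $\limsup_K\mathrm{Loss}(K)/\log K>0$ for almost every $\theta\in\mathcal B$.*

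*(iii) If a policy holds at most $m$ meetings in $K$ periods and $K/(m+1)$ exceeds an absolute constant, then $\max_{k\le K}\mathrm{Loss}(k)=\Omega(\sqrt{K/(m+1)})$ for every $\theta\in\mathcal B$. The implied constant is absolute.*

By (i), the exponent in Theorem 2(b) cannot be improved in general, even after excluding a null set of instances. By (iii), keeping the loss logarithmic at all times on this network requires $\Omega(K/\log^2K)$ meetings, which matches Theorem 1.

## VII. Conclusion

With i.i.d. traffic and finitely many channel states, the percentile constraint can be met exactly in the long run, with no QoE gap and a vanishing meeting rate. For stable nondegenerate instances and a known horizon, the best general loss exponent with $m$ meetings is $1/\nu(m)$.

These results concern coordination rather than computation. Problem (5) may involve very many patterns, whereas ABS solves only convex programs. Efficient planning, Markovian traffic and constants that are uniform over instances remain open.

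## Appendix A: Proofs of Lemmas 1 and 2

Throughout the appendices, $C$ denotes a positive constant that may change from line to line and does not depend on $K$ or $j$.

*Proof of Lemma 1.* Fix $S$ and the state. The function $\sum_nA_n(Q_n-\lambda_n\mathbb 1\{Q_n<Q_{min}\})$ is upper semicontinuous in $\tau$, and its maximization under (2) splits over cells. A rule therefore attains the maximum in all states at once. This gives
$$\Phi(\theta,\lambda)=\max_{S\in\Omega}\mathbb E\max_\tau\sum_nA_n\big(Q_n-\lambda_n\mathbb 1\{Q_n<Q_{min}\}\big)+\sum_n\lambda_n\delta_n\rho_n.\tag{7}$$
The sharing in period $k$ is $\mathcal F_{k-1}$-measurable and $X(k)$ is independent of $\mathcal F_{k-1}$, so the first claim follows.

If $\mathbb EG(K)\le0$, summing gives $\mathbb E\sum_kq_k\le K\Phi(\theta,\lambda)$ for all $\lambda\ge0$. Linear programming duality gives the second claim. ∎

*Proof of Lemma 2.* (a) Assume (SC) and full support. The rules of pattern $e$ form a convex set. Let $y^*$ and $y$ be maximizers on this set at $\theta$ and $\theta'$. Let $d$ be the distance between their allocations, counting only coordinates whose quality function is nonconstant. Strong concavity and the optimality of $y$ give
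$$d^2/C\le f(y^*,\theta)-f(y,\theta)\le[f(y^*,\theta)-f(y,\theta)]-[f(y^*,\theta')-f(y,\theta')]\le Cd|\theta'-\theta|.$$
This implies (4).

Without (SC), $F_e(\theta)+C|\theta|^2$ is convex, because the polynomials $f(y,\cdot)$ have uniformly bounded Hessians. Alexandrov's theorem [17] states that a convex function has a second-order expansion at almost every point. Let $\theta$ be such an interior point for every $e$.

The function $h=F_e-f(y,\cdot)$ is nonnegative and vanishes at $\theta'$. For $\theta'$ near $\theta$,
$$h(\theta)\le h(\theta)+h(2\theta'-\theta)-2h(\theta')\le C|\theta'-\theta|^2,$$
since affine terms cancel in the second difference. For all other $\theta'$, (4) follows from boundedness.

(b), (c) In both cases $\Phi(\theta,\lambda)=\Psi(\lambda)+\lambda\cdot z$ up to a term free of $\lambda$. Here $\Psi$ is a fixed convex piecewise linear function, and $z$ is an invertible affine function of the varying parameters.

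In (b), this follows from (7) with $z_n=\delta_n\rho_n$. In (c), a client in outage contributes a constant minus $\lambda_n$ to the inner sum in (7), and affects the others as if it were idle. Thus $z_n=\delta_n\tilde\rho_n-(1-\delta_n)o_n$, where $o_n$ is the outage probability and $\tilde\rho_n=\rho_n-o_n$ is fixed.

The epigraph of $\Psi$ over $\lambda\ge0$ is a pointed polyhedron. If the multiplier is not unique, the optimal face contains one of its finitely many edges. The direction $(v,w)$ of that edge satisfies $v\cdot z+w=0$, which forces $v\ne0$. This equation defines a hyperplane. ∎

## Appendix B: Proof of Theorem 1

Put $\varepsilon_j=|\hat\theta_j-\theta|+(1+t_j)^{-1/2}$. Note that $\Lambda_j\varepsilon_j\le\kappa$ implies both $\varepsilon_j\le\kappa$ and $\Lambda_j\ge1/\kappa$.

**Lemma 3.** *Fix a feasible instance and a multiplier $\lambda$. There is $\kappa\in(0,1)$ such that the following hold whenever $\Lambda_j\varepsilon_j\le\kappa$.*

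*(a) Both $W^*-f(\mu_j,\theta)$ and $|(-\sigma_j)_+|$ are at most $C(\varepsilon_j+|u_j|)$.*

*(b) If the instance is stable and nondegenerate and $|u_j|\le\kappa$, then $\sigma_j\ge0$ and*
$$\Xi_j:=W^*-f(\mu_j,\theta)+\lambda\cdot(g(\mu_j,\theta)+\sigma_j)\le C\varepsilon_j^2.$$

*Proof.* We drop the index $j$ and write $\beta=\varepsilon+|u|$. The objective (5) is the minimum of $f(\mu,\hat\theta)+v\cdot(u-g(\mu,\hat\theta))$ over $v\in[0,\Lambda]^N$. By linear programming duality, a minimizer $\hat\lambda$ of $\Phi(\hat\theta,v)+v\cdot u$ over this box forms a saddle point with $\mu$. Hence every rule $y$ in the support of $\mu$, with pattern $e$, satisfies
$$f(y,\hat\theta)=F_e(\hat\theta),\qquad\Phi_e(\hat\theta,\hat\lambda)=\Phi(\hat\theta,\hat\lambda).\tag{8}$$
Moreover,
$$\hat\lambda_n>0\Rightarrow\sigma_n\le0,\qquad\hat\lambda_n<\Lambda\Rightarrow\sigma_n\ge0.\tag{9}$$

(a) Let $s=\|(-\sigma)_+\|_1$. Comparing $\mu$ in (5) with an optimal plan of (3) gives
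$$f(\mu,\hat\theta)-\Lambda s\ge W^*-C\Lambda\beta.$$
The inequality $f(\mu,\theta)\le W^*+\lambda\cdot g(\mu,\theta)$ gives
$$f(\mu,\hat\theta)\le W^*+\|\lambda\|_\infty s+C\beta.$$
For small $\kappa$ we have $\Lambda\ge2\|\lambda\|_\infty$, and therefore $s\le C\beta$.

For a nonempty set $E$ of patterns and a set $I$ of clients, define
$$\xi(E,I)=\min\Big\{\max_{e\in E}\,[\Phi(\theta,v)-\Phi_e(\theta,v)]:\ v\ge0,\ v_n=0\text{ for }n\notin I\Big\}.$$
This is a linear program bounded below by zero, so the minimum is attained. Fix one minimizer for each of the finitely many pairs $(E,I)$.

Now let $E$ be the set of patterns used by $\mu$, and let $I=\{n:\hat\lambda_n>0\}$. Taking $v=\hat\lambda$ and using (8) gives $\xi(E,I)\le C\Lambda\varepsilon\le C\kappa$. For small $\kappa$ this is below every positive value of $\xi$, so $\xi(E,I)=0$.

Let $v$ be the fixed minimizer for this pair, so that $|v|\le C$. By (8), each rule used by $\mu$ has $f(y,\theta)\ge F_e(\theta)-C\varepsilon$. Thus
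$$f(\mu,\theta)\ge\Phi(\theta,v)+v\cdot g(\mu,\theta)-C\varepsilon\ge W^*-C\beta.$$
The last step uses $\Phi(\theta,v)\ge W^*$ and the inequality $g_n(\mu,\hat\theta)\ge u_n$ for $n\in I$, which follows from (9).

(b) Fix a small $r>0$. By uniqueness, $\Phi(\theta,v)-\Phi(\theta,\lambda)$ has a positive minimum on $\{v\ge0:|v-\lambda|=r\}$. For small $\kappa$, the convex function $\Phi(\hat\theta,v)+v\cdot u$ is therefore larger on that set than at $\lambda$. Hence $|\hat\lambda-\lambda|<r$.

Choose $r$ and then $\kappa$ small enough that three things hold:

- $\hat\lambda_n<\Lambda$ for all $n$;
- $\hat\lambda_n>0$ whenever $\lambda_n>0$;
- every pattern that is optimal at $(\hat\theta,\hat\lambda)$ is optimal at $(\theta,\lambda)$.

The third is possible because there are finitely many continuous functions $\Phi_e$. By (9), $\sigma\ge0$ and $\lambda\cdot\sigma=0$. By (8) and (4), every rule used by $\mu$ satisfies $f(y,\theta)-\lambda\cdot g(y,\theta)\ge W^*-C\varepsilon^2$. Averaging over $\mu$ proves (b). ∎

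Say that a random vector has *scale* $U$ if its length has sub-Gaussian norm at most $CU$. Scales add under sums, with no independence required. A vector of scale $U$ has $p$th moment $O(U^p)$ for fixed $p$, and its length exceeds $x$ with probability at most $2e^{-x^2/(CU^2)}$.

By Hoeffding's inequality, $\varepsilon_j$ has scale $(1+t_j)^{-1/2}$. Its eighth moment gives, for each fixed $\kappa>0$,
$$\Pr(\Lambda_j\varepsilon_j>\kappa)\le C(1+t_j)^{-2}.\tag{10}$$

For $k$ in hyperperiod $j$, define
$$Z_j(k)=\sum_{i=t_j+1}^k[g(y_i,X(i))-g(\mu_j,\hat\theta_j)],\qquad Z_j=Z_j(t_{j+1}).$$
Then
$$P(k)=P(t_j)+Z_j(k)+(k-t_j)u_j.\tag{11}$$
Given the history before STEP 3 of hyperperiod $j$, the summands are bounded and i.i.d., and their mean has length at most $C\varepsilon_j$. Hence $Z_j(k)$ has scale
$$D_j=\frac{H_j}{\sqrt{1+t_j}}+\sqrt{H_j}.\tag{12}$$

**Lemma 4.** *Suppose $u_j$ has scale $U_j\le C$. Let sums run over the hyperperiods with $t_j<K$. On a feasible instance,*
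$$\mathrm{Loss}(K)\le C\,\mathbb E|P(K)|+C\sum_jH_j\big[(1+t_j)^{-1/2}+U_j\big].\tag{13}$$
*On a stable nondegenerate instance, put $\Gamma=\sum_jH_j[(1+t_j)^{-2}+e^{-1/(CU_j^2)}]$. Then*
$$\mathrm{Vio}(K)\le C(\mathbb E|P(K)|+\Gamma),\qquad\mathrm{Reg}(K)\le C\Big(\mathbb E|P(K)|+\Gamma+\sum_j\frac{H_j}{1+t_j}\Big).\tag{14}$$

*Proof.* Let $j(k)$ be the hyperperiod that contains $k$. Every packet below $Q_{min}$ is flagged, so STEP 4 gives
$$G(K)\le P(K)-\sum_{k\le K}\sigma_{j(k)}.$$
Taking expectations in STEP 4 also gives
$$\mathrm{Reg}(K)=\sum_{k\le K}\mathbb E[W^*-f(\mu_{j(k)},\theta)]=\sum_{k\le K}\mathbb E\,\Xi_{j(k)}-\lambda\cdot\mathbb EP(K).$$
The function $f$ is bounded, and $|\sigma_j|$ and $|\Xi_j|$ never exceed $C(1+|u_j|)$. Lemma 3(a) and (10) now give (13).

For (14), apply Lemma 3(b) together with $\mathbb E\varepsilon_j^2\le C/(1+t_j)$. The event on which the hypotheses of that lemma fail contributes, per period, at most
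$$C\Pr(\Lambda_j\varepsilon_j>\kappa)+C\,\mathbb E\big[|u_j|\mathbb 1\{|u_j|>\kappa\}\big].$$
By (10) and the Cauchy–Schwarz inequality, these terms sum to at most $C\Gamma$. ∎

We also record a simple estimate. If $H_j\le C(1+t_j)$ for all $j$, then $k\le C(1+t_{j(k)})$ for all $k$, and so
$$D_j\le C\sqrt{H_j},\qquad\sum_j\frac{H_j}{1+t_j}=O(\log K),\qquad\sum_j\frac{H_j}{(1+t_j)^2}=O(1).\tag{15}$$

*Proof of Theorem 1.* The lengths $H_j$ are nondecreasing and satisfy $H_j\le1+t_j$. Since $L_j=H_j$, (11) gives $P(t_{j+1})=Z_j$. Thus $u_0=0$ and $u_j=-Z_{j-1}/H_j$ for $j\ge1$. By (15), $u_j$ has scale
$$U_j=H_j^{-1/2}\le1/\ln(2+t_j).$$
In particular, $e^{-1/(CU_j^2)}=O((1+t_j)^{-2})$.

(a) By this tail bound, (10) and the Borel–Cantelli lemma, $u_j\to0$ and $\Lambda_j\varepsilon_j\to0$ almost surely. Lemma 3(a) then gives $\liminf_jf(\mu_j,\theta)\ge W^*$ and $\limsup_jg_n(\mu_j,\theta)\le0$.

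Reveal each rule $y_k$ in its own period. The differences between the realized values of $f$ and $g$ and these means are then bounded martingale differences. Their averages tend to zero almost surely, which proves (a).

(b) For $K$ in hyperperiod $j$, (11) gives $|P(K)|\le|P(t_j)|+|Z_j(K)|$. Hence $\mathbb E|P(K)|\le C\sqrt{\psi(K)}$. By (15), $\Gamma=O(1)$, and (14) completes the proof. ∎

## Appendix C: Proof of Theorem 2

Let the last hyperperiod have index $m$, so that $t_{m+1}=K$. With $L_j=K-t_j$, (11) gives $P(t_{j+1})=P(t_j)L_{j+1}/L_j+Z_j$. Therefore
$$P(K)=Z_m,\qquad u_j=-\sum_{i<j}\frac{Z_i}{L_{i+1}},\tag{16}$$
and $u_j$ has scale $\sum_{i<j}D_i/L_{i+1}$.

(a) Here $H_j\le2(1+t_j)$, so (15) applies. Summing geometric series gives $\sum_j\sqrt{H_j}\le C\sqrt K$.

The hyperperiods that start before $K/2$ have $L_{i+1}\ge K/4$. Together they contribute at most $C/\sqrt K$ to the scale of $u_j$. Each later hyperperiod $i<m$ has $H_i=L_{i+1}$ and contributes at most $C/\sqrt{L_{i+1}}$. These terms grow geometrically, so we may take $U_j=L_j^{-1/2}$.

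Since $H_m=1$, we have $\mathbb E|P(K)|\le C$. Now (13) gives $\mathrm{Loss}(K)\le C\sum_j\sqrt{H_j}=O(\sqrt K)$.

The $L_j$ are distinct positive integers with $H_j\le L_j$, so $\sum_jH_je^{-L_j/C}=O(1)$. Thus $\Gamma=O(1)$, and (14) gives the remaining claims.

(b) Write $\nu=\nu(m)$. The definition of $b$ gives $a\ge1$ and $2^b-1\le a\le2^{b+1}-1$. We have $\nu=a+\frac12$ if $a=2^{b+1}-1$, and $\nu=a+1$ otherwise. It follows that
$$\nu-a/2\le2^b\le\nu.\tag{17}$$
The first inequality is strict if $a\le2^{b+1}-3$, and is an equality if $\nu=a+\frac12$.

Let $R=K^{1/\nu}$. Set $\bar R=R/\ln K$ if $a\le2^{b+1}-3$, and $\bar R=R$ otherwise. Meet at the times
$$\lfloor R^i\rfloor\quad(1\le i\le a),\qquad K-M_i\quad(1\le i\le b),$$
where $M_i=\min\{\lfloor K/2\rfloor,\lceil\bar R^{2^i}\ln^2K\rceil\}$. For large $K$ these times are distinct. By (17), only $M_b$ can equal $\lfloor K/2\rfloor$. Every hyperperiod satisfies $H_j/(1+t_j)\le CR$.

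We claim that $D_j/L_{j+1}\le C/\ln K$ for $j<m$, and that $D_m\le C\bar R\ln K$. There are three cases.

- For $j<a$, we have $D_j\le CR^{(a+1)/2}$ and $L_{j+1}\ge K/2\ge R^{a+1/2}/2$. The ratio is at most $CR^{-a/2}$.
- For $j=a$, we have $D_a\le CKR^{-a/2}=CR^{\nu-a/2}$. If $b=0$, this is the last hyperperiod and $D_a\le CR$. If $b\ge1$, then $L_{a+1}=M_b$. The ratio is at most $CR^{-a/2}$ when $M_b=\lfloor K/2\rfloor$. Otherwise it is at most $C/\ln^2K$, by (17) and the choice of $\bar R$.
- The hyperperiod that starts at $K-M_i$ has $D_j\le C\sqrt{M_i}\le C\bar R^{2^{i-1}}\ln K$. This is at most $CM_{i-1}/\ln K$ for $i\ge2$, and at most $C\bar R\ln K$ for $i=1$.

This proves the claim. By (16), we may take $U_j=1/\ln K$, and $\mathbb E|P(K)|\le C\bar R\ln K$. Also $\Gamma\le CR+Ke^{-(\ln K)^2/C}=O(R)$. Hence (14) gives $\mathrm{Loss}(K)=O(R+\bar R\ln K)$, as required. ∎

## Appendix D: Proof of Theorem 3

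For a multiplier $\lambda$, let $\Delta_k(\lambda)=W^*-\mathbb E[q_k-\lambda\cdot g_k\mid\mathcal F_{k-1}]$. This is nonnegative by Lemma 1. Define
$$Y(\lambda)=\sum_{k\le K}\Delta_k(\lambda)+\sum_n\lambda_n|G_n(K)|.$$
Since $x+|x|=2x_+$,
$$\mathbb EY(\lambda)=\mathrm{Reg}(K)+2\sum_n\lambda_n\mathbb E(G_n(K))_+\le C\,\mathrm{Loss}(K).\tag{18}$$

### A. Degenerate instances

Take two distinct multipliers $\lambda,\lambda'$ and put $v=\lambda-\lambda'$. Then $\mathbb E[v\cdot g_k\mid\mathcal F_{k-1}]=\Delta_k(\lambda)-\Delta_k(\lambda')$. The martingale sum
$$M=\sum_{k\le K}\big(v\cdot g_k-\mathbb E[v\cdot g_k\mid\mathcal F_{k-1}]\big)$$
therefore satisfies $|M|\le Y(\lambda)+Y(\lambda')$.

Choose $n$ with $v_n\ne0$. If all clients are idle, then $v\cdot g_k=0$. If only client $n$ has a packet, then $|v\cdot g_k|\ge|v_n|\min\{\delta_n,1-\delta_n\}$. Both events have positive probability, so every increment has conditional variance at least $1/C$.

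The increments are also bounded. Hence $\mathbb EM^2\ge K/C$ and $\mathbb EM^4\le CK^2$. Hölder's inequality gives
$$\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge\sqrt K/C.$$
Together with (18), this proves (a). ∎

### B. The network

Take $T=1$ and $\zeta^{(i,j)}=2$, with one client in each cell. The two timeslots of each region can then be split arbitrarily. Clients 1 and 2 are in region 1, and clients 3 and 4 are in region 2. Let $Q_{min}=\ln2$.

Clients 1, 2 and 4 have constant channels, quality $2+\ln(1+\tau)$, and arrival rates in $(0.4,0.6)$. They never fall below $Q_{min}$.

Client 3 has quality $\ln(1+c\tau)$. With probability $\gamma\in(0.1,0.11)$ the period is *good*, meaning that client 3 has a packet and $c=1$. If the period is not good, then with conditional probability $\omega\in(0.001,0.002)$ it has a packet and $c=0$. Otherwise it is idle.

These ranges define $\mathcal B$. From now on, constants are uniform over $\mathcal B$ and do not depend on the parameter $\eta$ used below.

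Extra timeslots never lower the quality or raise $G$. We may therefore assume that the policy gives $s_k$, $2-s_k$, $s'_k$ and $2-s'_k$ timeslots to the four cells, and that each cell gives all of them to its packet. Up to constants, the mean qualities in the two regions are
$$\rho_1\ln(1+s)+\rho_2\ln(3-s)\qquad\text{and}\qquad\phi(s')=\gamma\ln(1+s')+\rho_4\ln(3-s').$$
The mean increment of $G_3$ is
$$\bar g(s')=\gamma\,(\mathbb 1\{s'<1\}-0.05)+0.95(1-\gamma)\omega.$$

The function $\phi$ is strictly decreasing, and $\bar g(0)>0>\bar g(1)$. Hence the optimal plan mixes $s'=0$ and $s'=1$. The unique multiplier has $\lambda_3=(\phi(0)-\phi(1))/\gamma\in[1/C,C]$ and all other entries zero. The instance is stable by Lemma 2(a). A feasible static sharing needs $s'\ge1$, so it is strictly suboptimal.

The quality in region 1 is strongly concave, with maximizer $s^*=4\rho_1/(\rho_1+\rho_2)-1$ and $\partial s^*/\partial\rho_1>1$. Consequently $Y=Y(\lambda)$ satisfies
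$$CY\ge\sum_{k\le K}(s_k-s^*)^2+|G_3(K)|.\tag{19}$$

### C. Windows without a meeting

Draw $(\rho_1,\rho_2,\rho_4,\gamma,\omega)$ uniformly from their ranges. This prior has the same null sets as Lebesgue measure on $\mathcal B$. The variable $Y$ is always computed at the drawn parameter.

**Lemma 5.** *Let $\vartheta$ be $\rho_1$ or $\omega$. Consider a set of length at most $w$ that is determined by $\mathcal F_t$ and the other four parameters. It contains $\vartheta$ with probability at most $Cw\sqrt{1+t}$.*

*Proof.* Condition on the other parameters, the policy's randomness and the states of the other clients. For $\vartheta=\omega$, condition also on the set of good periods. The remaining data are $n\le t$ Bernoulli$(\vartheta)$ trials, and $\vartheta$ is still uniform on its range.

Bound the likelihood of each data sequence by its supremum over that range. The probability is then at most
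$$Cw\sum_{i=0}^n\sup_\vartheta\Pr(\mathrm{Bin}(n,\vartheta)=i).$$
Each term is at most $C/\sqrt{1+n}$, because the range of $\vartheta$ is bounded away from 0 and 1. ∎

Consider a deterministic window of periods $(t,t']$, of length $\ell=t'-t$. Call it *free* if no meeting follows any of the periods $t+1,\dots,t'-1$. A meeting prevents at most one of a family of disjoint windows from being free.

Let $(\tilde s_k,\tilde s'_k)$ be the timetable in force at the start of the window. Let $\tilde G$ be the value that $G_3(t')$ would take if this timetable were kept. On a free window these are the actual values.

**Lemma 6.** *Fix $\eta\in(0,1)$.*

*(a) Under the prior, $\Pr\big(\sum_{k\in(t,t']}(\tilde s_k-s^*)^2\le\eta^2\ell/(1+t)\big)\le C\eta$.*

*(b) For each $\theta\in\mathcal B$, $\Pr(|\tilde G|\le\eta\sqrt\ell)\le C(\eta+\ell^{-1/2})$.*

*(c) Under the prior, if $\ell/(1+t)\to\infty$, then $\Pr(|\tilde G|\le\eta\ell/\sqrt{1+t})\le C\eta+o(1)$.*

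*Proof.* (a) The event places $s^*$ within $\eta/\sqrt{1+t}$ of the average of the $\tilde s_k$. Apply Lemma 5 to $\rho_1$.

(b) Condition on $\mathcal F_t$ and on the good periods of the window. Then $\tilde G$ is a constant plus $0.95\,\mathrm{Bin}(\ell',\omega)$, where $\ell'$ counts the other periods. We have $\ell'\ge\ell/2$ except with probability $e^{-\ell/C}$. In that case each binomial atom has mass at most $C/\sqrt\ell$.

(c) Put $D=\ell/\sqrt{1+t}$. Given $\mathcal F_t$ and $\theta$, the variable $\tilde G$ has mean $G_3(t)+\sum_k\bar g(\tilde s'_k)$ and variance at most $\ell=o(D^2)$. By Chebyshev's inequality, up to probability $o(1)$, the event forces this mean into $[-2\eta D,2\eta D]$.

The mean is affine in $\omega$ with slope at least $0.8\ell$. So $\omega$ is confined to an interval of length at most $5\eta/\sqrt{1+t}$, and Lemma 5 applies. ∎

### D. Proof of part (b)

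(i) Let $a,b,\nu$ be as in (6), and let $R=K^{1/\nu}$. Put $x_0=M_0=0$, and for $i\ge1$ put
$$x_i=\lfloor R^i/2\rfloor,\qquad M_i=\lfloor(\eta/3)^2R^{2^i}\rfloor.$$
We use three kinds of window:

- the *learning* windows $(x_{i-1},x_i]$ for $1\le i\le\lfloor\nu\rfloor$;
- the *closing* windows $(K-M_i,K-M_{i-1}]$ for $1\le i\le b$;
- the *middle* window $(x_a,K-M_b]$, used only if $\nu=a+\frac12$.

By (17), these windows are disjoint for large $K$. There are $a+b+1=m+1$ of them, so on every sample path at least one is free.

Apply parts (a), (b) and (c) of Lemma 6 to the learning, closing and middle windows respectively. With probability at least $1-C(m+1)\eta-o(1)$, none of the events in that lemma occurs. We show that in this case any free window forces $Y\ge\eta^2R/C$.

A learning window has $\ell/(1+t)\ge R/C$, so the bound follows from (19).

For the $i$th closing window, put $D=\sqrt\ell\sim(\eta/3)R^{2^{i-1}}$. For the middle window, put $D=\ell/\sqrt{1+x_a}\sim\sqrt2R^{2^b}$, using the equality case of (17). In both cases, for large $K$, we have $D\ge\eta R/4$ and at most $\eta D/2$ periods remain after the window.

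If the window is free, then $|G_3(t')|>\eta D$. Since $G_3$ changes by at most 1 per period, $|G_3(K)|\ge\eta D/2$. The bound again follows from (19).

We have shown, for every $\eta\in(0,1)$, that
$$\liminf_{K\to\infty}\Pr(Y\ge\eta^2R/C)\ge1-C(m+1)\eta.\tag{20}$$
Suppose $\mathrm{Loss}(K)=o(R)$ on a set of prior probability $p>0$. On that set, (18) and Markov's inequality show that the conditional probability of $Y\ge\eta^2R/C$ tends to zero. By dominated convergence, the left side of (20) is at most $1-p$. This is a contradiction for small $\eta$.

(ii) By Lemma 5, $\Pr(|s_k-s^*|\le\eta/\sqrt k)\le C\eta$ for every $k$. Give period $k$ the weight $1/k$. By Markov's inequality, with probability at least $1-2C\eta$, the periods in which this event occurs carry at most half of the total weight. Then (19) gives $Y\ge\eta^2(\ln K)/C$. Conclude as in (i), with $\ln K$ in place of $R$.

(iii) Take $2(m+1)$ disjoint windows of length $\ell=\lfloor K/(2m+2)\rfloor$. At least half of them are free on every sample path. So for each $\theta$, some window $(t,t']$ is free with probability at least $1/2$.

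Fix $\eta$ small and let $\ell$ be large enough that the bound in Lemma 6(b) is at most $1/4$. Then $\mathbb E|G_3(t')|\ge\eta\sqrt\ell/4$. Applying (18) and (19) at horizon $t'$ gives $\mathrm{Loss}(t')\ge\sqrt\ell/C$. ∎
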